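# How quickly can updates from an adaptive model developer be approved?

Claude

*Autonomous unpublished manuscript*

## Abstract

Regulators would like to approve updates to a machine learning algorithm automatically, using data gathered after deployment. Feng (2020) asked for policies that minimize the average risk while keeping it within a margin of the cost $\delta$ of abstaining, and proved a bound addressing the margin. We determine how far the risk can be minimized in the worst case over bounded convex losses and model classes. A fixed number $n$ of labeled observations arrives at each of $T$ time points. The developer sees all past data and proposes one modification per time point. Regret is measured against the best approval sequence that never returns to an older modification.

For a stationary population and fixed $\delta\in(0,1)$, the minimax average regret as $T\to\infty$ is asymptotic to
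$$\left(\frac{\delta^2(3-2\delta)\ln T}{2nT}\right)^{1/3}.$$
The cube root is caused by the developer's use of the monitoring data, without which the regret is at most $T^{-1/2}$ up to logarithms. We also find the exact asymptotic regret when distributional shifts are bounded by $V$, in the limit $V\to0$, $VT\to\infty$. Both limits are attained with a non-inferiority margin of only $1/T$.

## 1 Introduction

Clinical prediction models are retrained as data accumulate, and each new version must be approved before it is used. A prespecified protocol that makes these decisions has to avoid harmful updates without holding back useful ones. Feng et al. (2021) studied such protocols through online hypothesis testing. Feng (2020) allowed both the developer and the patient population to react to past data, added an option to abstain, and introduced learning-to-approve (L2A), which combines approval strategies by exponential weighting. The stated goal is to minimize the average risk subject to non-inferiority to abstention. The risk bound for L2A concerns the constraint, while the objective is examined empirically. More recent work treats the labels needed to certify an update (Balachandran, 2026) and the scheduling of updates under a risk budget (Zhou et al., 2026).

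Several literatures bear on the objective. In a stationary population the natural benchmark is the best model proposed so far, as in the sleeping experts problem (Kleinberg et al., 2010). One can approximate this benchmark by a sequence with few switches and apply a tracking bound (Herbster and Warmuth, 1998; Mourtada and Maillard, 2017). This gives average regret of order $(\ln T/T)^{1/3}$, but does not show that the cube root is necessary. Indeed, when the best risk so far is estimated from a holdout *hidden* from the developer, the exponent $1/3$ of Blum and Hardt (2015) was improved to $2/5$ by Hardt (2017). Feng et al. (2022) apply holdout reuse to model approval. Under drift, cube-root rates are classical, but are generally stated up to constants and depend on the complexity of a fixed class (Barve and Long, 1997; Mohri and Muñoz Medina, 2012; Besbes et al., 2015).

We show that when monitoring data are shared with the developer, the cube root is unavoidable even without drift, and we find its exact constant. The lower bound uses a public, deterministic developer who only minimizes training error. It holds even if the regulator inspects the raw data and the submitted models. The matching policy divides its approval among probation periods whose lengths are proportional to successive squares. It rests on an inequality showing that empirical risk minimization cannot be at its worst at all of these sample sizes at once.

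Under the bounded shifts of Feng (2020), a different policy and a different lower bound again meet. The resulting regret does not depend on the horizon, although the pool of modifications keeps growing. To our knowledge, the stationary lower bound and both exact constants are new.

Section 2 sets out the model. Section 3 describes the policies and states the main theorems, and Section 4 presents the hard examples. Proofs are in the Appendix.

## 2 The approval process and its benchmark

We use the framework of Feng (2020). A *task* consists of a covariate space, an outcome space, a model class $\mathcal G$, and a loss $\ell$ that takes values in $[0,1]$ and is convex in the prediction. Let $\mathcal F_t$ denote the history through time $t$.

**Patient population.** The distribution $P_t$ is determined by $\mathcal F_{t-1}$. At the end of time $t$, a batch of $n$ observations is drawn IID from $P_t$. The population is *stationary* if all $P_t$ equal one fixed distribution.

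**Model developer.** At time $t$ the developer proposes $G_t\in\mathcal G$, also determined by $\mathcal F_{t-1}$. The model $G_0$ always abstains, at cost $\delta\in(0,1)$. For $j\le t$, let $r_{t,j}$ be the risk of $G_j$ under $P_t$ and $y_{t,j}$ its empirical risk on batch $t$. Thus $\mathbb E[y_{t,j}\mid\mathcal F_{t-1}]=r_{t,j}$ and $y_{t,0}=r_{t,0}=\delta$. An *environment* is a pair of rules generating $(P_t)$ and $(G_t)$.

**Distributional shifts.** Let $P_{s:t}$ be the uniform mixture of $P_s,\dots,P_t$, with $P_0$ the initial distribution.

**Assumption 1.** Almost surely, for all $t\le T$ and $w=1,\dots,W$,
$$\sup_{g\in\mathcal G}\left|\mathbb E_{P_t}\ell(g(X),Y)-\mathbb E_{P_{\max(0,t-w):t-1}}\ell(g(X),Y)\right|\le V .$$

**pACP.** The approval policy, called a pACP, uses the history and $G_t$ to choose a probability vector $\theta_t$ on $\{0,\dots,t\}$. The deployed model abstains with probability $\theta_{t,0}$ and otherwise averages the modifications with the remaining weights. Its risk $R_t$ is at most $\langle\theta_t,r_t\rangle$, with equality for an affine loss. The non-inferiority constraint with margin $\epsilon$ is
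$$\frac1T\,\mathbb E\sum_{t=1}^T R_t\le\delta+\epsilon. \tag{1}$$

**Regret.** Let $\mathcal M_T$ be the set of sequences $0\le j_1\le\dots\le j_T$ with $j_t\le t$. These are the monotone approval sequences on which Feng (2020) places a Markov prior. We compare with the best of them in hindsight, with no limit on the number of approvals:
$$\mathrm{Reg}=\frac1T\,\mathbb E\left[\sum_{t=1}^T R_t-\min_{(j_t)\in\mathcal M_T}\sum_{t=1}^T r_{t,j_t}\right].$$
In a stationary population we write $r_j$ for $r_{t,j}$. The benchmark then has risk $r^*_t=\min_{0\le j\le t}r_j$ at time $t$.

## 3 Learning to approve at the optimal rate

### 3.1 Two families of approval strategies

A longer evaluation gives a more reliable choice of model, but the chosen model is older when it is deployed. Our two families balance these errors in different ways.

**Staggered probation.** Fix an integer $m$. A rule is specified by a start time $a$, an incumbent $i\le a$ and an integer time unit $u$. At time $t\ge a$ it casts $m$ votes, indexed by $k=2,\dots,m+1$, each of weight $1/m$. For vote $k$, put $s=t-k^2u$.

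- If $s<a$, the vote goes to $i$.
- Otherwise it goes to the member of $\{i\}\cup\{a+1,\dots,s\}$ with the least empirical risk on batches $s,\dots,t-1$.

The square spacing comes from the following inequality.

**Lemma 1.** *Consider $K$ fixed models with losses in $[0,1]$, least risk $r^*$ and excess risks $\Delta_1,\dots,\Delta_K$. Let $J_k$ minimize the empirical risk on the first $k^2N$ observations of an IID sample. Suppose that $\sigma^2\ge r^*(1-r^*)$ and $\max(1,\ln K)\le L\le2\sigma^2N$. Then, for a universal constant $C$,*
$$\frac1m\sum_{k=2}^{m+1}\mathbb E\Delta_{J_k}\le\sqrt{\frac{2\sigma^2L}{m^2N}}+CL^{7/6}N^{-2/3}.$$

The leading term is the usual bound for one selection based on $m^2N$ observations. For large $m$, however, the average vote waits for only about a third of that number.

**Tapered trials.** Fix a length $\tau$ and a rate $\eta$, and set
$$\kappa_d=\frac{2(\tau-d)}{\tau(\tau+1)},\qquad d=0,\dots,\tau-1 .$$
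At every time $s$, open a trial on a pool $\mathcal C_s\subseteq\{0,\dots,s\}$ containing $0$. At age $d$ the trial recommends the probability vector
$$q^{s}_{d}(j)\propto\exp\Big(-\eta\sum_{d'<d}\kappa_{d'}\,y_{s+d',j}\Big),\qquad j\in\mathcal C_s .$$
The approval status is $\theta_t=\sum_d\kappa_d\,q^{t-d}_d$, where trials with $s\le0$ abstain. Both the influence of a trial and its learning rate thus decline linearly with age. Triangular weights are familiar from sharp estimation and testing of Lipschitz functions (Korostelev, 1993; Dümbgen and Spokoiny, 2001).

### 3.2 Searching over the strategies

The best incumbents, time units and pools are unknown. As in L2A, we search over them with exponential weights. We then mix the result with abstention, using the asymmetric update of Even-Dar et al. (2008) and Sani et al. (2014). The next lemma collects these known tools.

**Lemma 2.** *Let $T\ge4$. Given $M$ approval strategies with statuses $\theta_t^{(1)},\dots,\theta_t^{(M)}$, there is a pACP that, in every environment, satisfies (1) with $\epsilon=1/T$ and*
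$$\mathbb E\sum_tR_t\le\mathbb E\min_i\sum_t\langle\theta_t^{(i)},r_t\rangle+\sqrt{2T\ln M}+\sqrt T\,(2+\ln T).$$

In the two theorems below, the $o(1)$ terms are uniform over tasks, environments and policies. The lower bounds apply to all pACPs, including randomized ones and those that violate (1).

**Theorem 1 (stationary population).** *Fix $n\ge1$ and $\delta\in(0,1)$, let $T\to\infty$, and put*
$$\Gamma_{\rm stat}=\left(\frac{\delta^2(3-2\delta)\ln T}{2nT}\right)^{1/3}.$$

*(a) For every task, some pACP satisfies (1) with $\epsilon=1/T$ in all environments and has $\mathrm{Reg}\le(1+o(1))\Gamma_{\rm stat}$ in all stationary environments.*

*(b) There are a task and a developer for which every pACP has $\mathrm{Reg}\ge(1-o(1))\Gamma_{\rm stat}$ in some stationary population.*

Suppose instead that the modifications are independent of the monitoring data. The regulator can then minimize the empirical risk over all past batches. By Hoeffding's maximal inequality, the expected excess risk at time $t\ge2$ is at most $\sqrt{\ln(t+1)/(2n(t-1))}$. Lemma 2 with $M=1$ then gives $\mathrm{Reg}=O(T^{-1/2}\ln T)$ with the same margin. The slower rate in Theorem 1 is therefore due to the developer's adaptivity.

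**Theorem 2 (bounded shifts).** *Fix $n,W\ge1$ and $\delta\in(0,1)$, and let $V\to0$ with $VT\to\infty$. Put*
$$\nu=\frac{2V}{W+1},\qquad v=\max_{0\le x\le\delta}x(1-x),\qquad\Gamma_{\rm shift}=\left(\frac{4v\nu\ln(1/\nu)}{n}\right)^{1/3}.$$

*(a) For every task, some pACP satisfies (1) with $\epsilon=1/T$ in all environments and has $\mathrm{Reg}\le(1+o(1))\Gamma_{\rm shift}$ whenever Assumption 1 holds.*

*(b) There are a task and a developer for which every pACP has $\mathrm{Reg}\ge(1-o(1))\Gamma_{\rm shift}$ for some deterministic sequence $(P_t)$ satisfying Assumption 1.*

Part (a) allows adaptive shifts and part (b) does not use them. Adaptivity of the population therefore has no further first-order cost.

An informal calculation helps to compare the constants. Suppose a fixed model falls behind the benchmark at speed $\rho$, a batch mean has variance $\sigma^2$, and $e^L$ models compete. A single probation of length $D$ gives the bound $\rho D+\sqrt{2\sigma^2L/D}$. Restarting exponential weights every $D$ steps halves the first term. After tuning, all four bounds below take the form $(2C\rho\sigma^2L)^{1/3}$, so $C$ is proportional to the sample size needed for a given guarantee.

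| Strategy | $C$ |
|---|---|
| One probation length | $27/4$ |
| Restarted exponential weights | $27/8$ |
| Tapered trials (optimal under shifts) | $3$ |
| Staggered probation (optimal under stationarity) | $9/4$ |

## 4 Hard examples

All our lower bounds use one task and one developer. The outcome $Y$ is a fair bit, and the covariates form an array of bits $X_{j,k}$ with $j,k\ge1$. Under $P_t$, feature $(j,k)$ differs from $Y$ with probability $e_{j,k}(t)$, independently of $Y$ and of the other features. We call $e_{j,k}$ its *risk path*. The class $\mathcal G$ consists of the single features, and $\ell(z,y)=|z-y|$, which is affine in $z\in[0,1]$.

At time $j$, the developer submits the first feature in row $j$ that has made no error on the monitoring data so far. This selection can cancel all the evidence in the past data.

**Lemma 3.** *For $j\le T$, let $\pi_j$ be any finitely supported law on paths $\{0,\dots,T\}\to[0,1)$. There is a prior on deterministic sequences $(P_t)$, under which all paths in row $j$ lie in the support of $\pi_j$, with the following properties.*

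*(i) The paths of $G_1,\dots,G_T$ are independent with laws $\pi_1,\dots,\pi_T$. Given that $G_j$ has path $e$, its errors in batches $t\ge j$ are independent Bernoulli$(e(t))$ variables.*

*(ii) Given all data before time $t\ge j$, the posterior law of the path of $G_j$ is proportional to $\pi_j$ times the likelihood of its errors in batches $j,\dots,t-1$.*

We make three choices of $\pi_j$.

**Graded decoys.** For Theorem 1(b), paths are constant and the best attainable risk declines slowly. Modifications come in many grades, each much rarer than the next worse one. While a modification is recent enough to be valuable, it is hidden among lucky members of the next grade.

**Fading improvements.** For Theorem 2(b), most modifications have the same constant risk. A few are better when submitted, but the population drifts so that their advantage disappears before they can be identified.

**Pairs.** A simpler choice shows that the cube root also applies at short horizons and with large batches.

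**Proposition 1.** *Let $\delta\le1/2$, $n\ge1$ and $T\ge2$. For the task and developer above, every pACP has, in some stationary population,*
$$\mathrm{Reg}\ge\frac{\delta}{48\,\lceil(2n\delta T)^{1/3}\rceil}.$$

## 5 Discussion

In the two regimes studied here, the non-inferiority constraint does not limit the speed of approval to first order. A margin of $1/T$ permits the same asymptotic regret as no constraint at all. The limiting factor is the need for prospective evidence about each modification. Searching over strategies by exponential weights, as L2A does, reaches this limit once the strategies are chosen suitably.

The exact constants are asymptotic with $n$ fixed, and our error terms vanish slowly. The policies search over very large families, and we have not addressed their computational cost. The lower bounds use an affine loss and a rich model class, so a particular curved loss or small class may allow faster rates. We have also not determined the constant when $V>0$ and $VT$ stays bounded, or the optimal rate when some monitoring data are withheld from the developer.

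## A Proof of Lemma 1

Let $Z_k\in\mathbb R^K$ be $k\sqrt N$ times the vector of true minus empirical risks on the first $k^2N$ observations. Its covariance does not depend on $k$. Let $Z$ be a centered Gaussian vector with that covariance, and define
$$f_k(\beta)=\mathbb E\max_j(Z_{k,j}-\beta\Delta_j),\qquad f(\beta)=\mathbb E\max_j(Z_j-\beta\Delta_j).$$
We use these expected maxima as potentials, as in the analysis of perturbed leaders (Abernethy et al., 2014). With $\beta_k=k\sqrt N$, the index $J_k$ attains the maximum in $f_k(\beta_k)$. Evaluating the maximum in $f_k(\beta_{k-1})$ at the same index gives
$$\sqrt N\,\mathbb E\Delta_{J_k}\le f_k(\beta_{k-1})-f_k(\beta_k). \tag{2}$$

Next we compare $f_k$ with $f$ by the smoothed Lindeberg argument of Chatterjee (2005). For $a>0$, the function
$$F(z)=a^{-1}\ln\sum_je^{a(z_j-\beta\Delta_j)}$$
exceeds the corresponding maximum by an amount in $[0,L/a]$. Its third derivative in a direction $x$ is $a^2$ times a third central moment of the coordinates of $x$, so its absolute value is at most $8a^2\|x\|_\infty^3$.

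Replace the summands of $Z_k$ one at a time by Gaussians with the same mean and covariance. Before scaling, the original summands have sup norm at most $1$. The Gaussian ones have expected cubed sup norm $O(L^{3/2})$. Taylor's theorem therefore gives, uniformly in $k$ and $\beta$,
$$|f_k(\beta)-f(\beta)|\le L/a+O(a^2L^{3/2}N^{-1/2}).$$
For $a=(N/L)^{1/6}$ this is $O(L^{7/6}N^{-1/6})$. Summing (2), we obtain
$$\sqrt N\sum_{k=2}^{m+1}\mathbb E\Delta_{J_k}\le f(\beta_1)-f(\beta_{m+1})+O(mL^{7/6}N^{-1/6}).$$

Since some $\Delta_j$ is zero, $f(\beta_{m+1})\ge0$. A variable in $[0,1]$ with mean $r$ has variance at most $r(1-r)$, so $\operatorname{Var}Z_j\le\sigma^2+\Delta_j$. Take $\lambda=\sqrt{2L/\sigma^2}$, which is at most $2\sqrt N$ by assumption. Jensen's inequality gives
$$f(\beta_1)\le\frac1\lambda\ln\sum_j\exp\left(\frac{\lambda^2(\sigma^2+\Delta_j)}2-\lambda\sqrt N\Delta_j\right)\le\frac L\lambda+\frac{\lambda\sigma^2}2=\sqrt{2\sigma^2L}.$$
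Dividing by $m\sqrt N$ completes the proof. ∎

## B Proof of Lemma 2

Run exponential weights on the losses $\langle\theta^{(i)}_t,y_t\rangle\in[0,1]$ with rate $\sqrt{8\ln M/T}$, and let $\bar\theta_t$ be the resulting mixture. Its cumulative loss exceeds that of every strategy by at most $\sqrt{T\ln M/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hoeffding's lemma, applied conditionally at each time, also gives
$$\mathbb E\max_i\sum_t\langle\theta_t^{(i)},y_t-r_t\rangle\le\sqrt{T\ln M/2}.$$
Hence
$$\mathbb E\sum_t\langle\bar\theta_t,r_t\rangle\le\mathbb E\min_i\sum_t\langle\theta^{(i)}_t,r_t\rangle+\sqrt{2T\ln M}. \tag{3}$$

Put $\lambda=T^{-1/2}$ and $b_t=\delta-\langle\bar\theta_t,y_t\rangle$. Define $w_1=\lambda$ and $w_{t+1}=w_t(1+\lambda b_t)$. The pACP gives weight $a_t=w_t/(1+w_t)$ to $\bar\theta_t$ and the rest to abstention, so $\mathbb ER_t\le\delta-\mathbb E[a_tb_t]$.

We have $(1+w_{t+1})/(1+w_t)=1+\lambda a_tb_t$, and $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$. Therefore
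$$\lambda\sum_ta_tb_t\ge\ln(1+w_{T+1})-\lambda\ge\max\Big\{0,\ \ln\lambda+\lambda\sum_tb_t-\lambda^2T\Big\}-\lambda .$$
Take expectations. The first term in the maximum yields (1) with $\epsilon=1/T$. The second, combined with (3), yields the risk bound. ∎

## C Proof of Theorem 1(a)

Write $\Gamma=\Gamma_{\rm stat}$ and $A=\int_0^\delta x(1-x)\,dx$, so that $\Gamma^3=3A\ln T/(nT)$. Fix $m$ and set
$$\gamma=\tfrac23\Gamma,\qquad B=\lceil T^{1/3}/\ln T\rceil,\qquad H=\lceil T/B\rceil,\qquad L=\ln H\sim\tfrac23\ln T .$$

**The family.** A strategy divides time into at most $2B+1$ epochs. In each it runs a staggered probation rule $(a,i,u)$, where $a$ is the start of the epoch and $u\le T$. There are at most $(T+1)^{3(2B+1)}$ such strategies. The overhead in Lemma 2 is thus $O(T^{2/3})=o(T\Gamma)$. Because the minimum in that lemma lies inside the expectation, it suffices to analyze one strategy selected using the realized risks.

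**The selected strategy.** In an epoch starting at $a$, choose an incumbent with risk $r_a^*$ and put
$$\sigma_a^2=r_a^*(1-r_a^*)+\frac1m,\qquad u_a=\left\lceil\frac{2\sigma_a^2L}{nm^2\gamma^2}\right\rceil .$$
Then $u_a\to\infty$ uniformly, and $u_a\le T$ for large $T$. Start a new epoch at the first $t$ for which $t=a+H$ or $r_t^*<r_a^*-\delta/B$. Each cause occurs at most $B$ times, so this strategy belongs to the family.

For vote $k$ at time $t$, let $s=\max(a,t-k^2u_a)$. Split its excess risk as
$$r_{\rm vote}-r_t^*=(r_{\rm vote}-r_s^*)+(r_s^*-r_t^*).$$

**Selection error.** The first term vanishes if $t-k^2u_a<a$. Otherwise it is the excess risk of a selection from the pool at time $s$, based on the $k^2u_a$ batches starting at $s$. Each pair $(s,k)$ occurs at most once in this way. These errors are nonnegative, so we may include all pairs with $s\le T$, adding fictitious IID batches after time $T$.

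The epoch containing $s$, its time unit and the pool at $s$ are determined by $\mathcal F_{s-1}$. The pool has at most $H$ members and least risk $r_s^*$. For large $T$ we have $\sigma_a^2\ge r_s^*(1-r_s^*)$ and $L\le2\sigma_a^2nu_a$. Apply Lemma 1 conditionally on $\mathcal F_{s-1}$, with $N=nu_a$. The expected error at $s$, averaged over $k$, is at most
$$\gamma+O(L^{1/2}\gamma^{4/3})=(1+o(1))\gamma .$$

**Delay.** In an epoch $[a,a']$, each decrease of $r^*$ is counted at most $k^2u_a$ times in $\sum_t(r_s^*-r_t^*)$. Averaged over $k$, this sum is therefore at most
$$\frac{(m+2)^3}{3m}\,u_a\,(r_a^*-r_{a'}^*).$$
The intervals $[r^*_{a'},r^*_a]$ lie in $[0,\delta]$, have disjoint interiors, and have length at most $\delta/B$. Consequently
$$\sum_{\rm epochs}\sigma_a^2(r_a^*-r^*_{a'})\le A+1/m+o(1).$$
Since $2LA/(3n\gamma^2)\sim T\Gamma/3$, the total cost of delay is at most
$$(1+o(1))\left(1+\frac2m\right)^3\left(1+\frac1{mA}\right)\frac{T\Gamma}3 .$$

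Selection contributes $(1+o(1))\,2T\Gamma/3$. Adding the two terms and letting $m\to\infty$ sufficiently slowly proves the claim. ∎

## D Proof of Theorem 2(a)

**The effective speed of drift.** Let $x_t$ be the risk of any model in $\mathcal G$. Assumption 1 with $w=1$ gives $|x_t-x_{t-1}|\le V$. For $t\ge W-1$ define
$$\tilde x_t=\sum_{i=0}^{W-1}\frac{2(W-i)}{W(W+1)}\,x_{t-i}.$$
Then $|\tilde x_t-x_t|\le WV$. For $t\ge W$, Assumption 1 with $w=W$ gives
$$|\tilde x_t-\tilde x_{t-1}|=\frac2{W+1}\Big|x_t-\frac1W\sum_{i=1}^Wx_{t-i}\Big|\le\nu .$$
Allowing a further $WV$ for the initial time points, we obtain
$$|x_t-x_s|\le\nu|t-s|+3WV. \tag{4}$$
For the analysis, extend the process past $T$ with $P_t=P_T$. This preserves (4).

**The family.** Write $\Gamma=\Gamma_{\rm shift}$ and set
$$\tau=\lceil\Gamma/\nu\rceil,\qquad H=\lceil\tau\ln\tau\rceil,\qquad L=\ln(H+1),\qquad\eta=3L/\Gamma,\qquad\lambda_d=\eta\kappa_d .$$
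Then $L\sim\frac23\ln(1/\nu)$, $\Gamma^2\tau\asymp L$, $\lambda_0=O(\Gamma)$ and $H=o(T)$. Direct summation gives $\sum_d\kappa_d=1$, $\sum_dd\kappa_d\le\tau/3$ and $\sum_d\kappa_d^2\le4/(3\tau)$. Hence
$$\frac L\eta=\frac\Gamma3,\qquad\nu\sum_dd\kappa_d\le(1+o(1))\frac\Gamma3,\qquad\frac{\eta v}{2n}\sum_d\kappa_d^2\le(1+o(1))\frac\Gamma3. \tag{5}$$

Let $B=\lfloor T/H\rfloor$. For each nondecreasing map $a:\{1,\dots,T\}\to\{0,\dots,B\}$, run tapered trials with pools
$$\mathcal C_s=\{0\}\cup\{j\le s:\lfloor j/H\rfloor=a(s)\}.$$
There are $M=\binom{T+B}{B}$ such strategies, so $\ln M=O(T\ln H/H)=O(T/\tau)$. The overhead in Lemma 2 is $O(T\Gamma/\sqrt L+\sqrt T\ln T)$, which is $o(T\Gamma)$ because $\nu T\to\infty$.

**One trial.** Fix $a$ and $s$. Let $j^\circ$ minimize $r_{s,j}$ over $\mathcal C_s$, and put
$$\mu_s=r_{s,j^\circ}\le\delta,\qquad c=(\mu_s-\nu\tau-3WV)_+,\qquad x_{d,j}=r_{s+d,j}-c .$$
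By (4), $x_{d,j}\in[0,1]$ for $d<\tau$ and $j\in\mathcal C_s$. Since $c\le\delta$, the loss of model $j$ on one observation has variance at most $v+x_{d,j}$.

A centered variable $\xi\le1$ satisfies $\ln\mathbb Ee^{z\xi}\le z^2e^z\operatorname{Var}(\xi)/2$ for $z\ge0$. For $\lambda\le1/2$, it follows that
$$\ln\mathbb E\big[e^{-\lambda y_{s+d,j}}\mid\mathcal F_{s+d-1}\big]\le-\lambda c-\lambda(1-\lambda)x_{d,j}+\frac{\lambda^2e^\lambda v}{2n}.$$
Convexity gives $e^{-\lambda(1-\lambda)x}\le1-\lambda(1-2\lambda)x$ on $[0,1]$. Let $Z_d=\sum_jq_d^s(j)e^{-\lambda_dy_{s+d,j}}$ and
$$U_s=\sum_d\left[\ln Z_d+\lambda_dc+\lambda_d(1-2\lambda_0)\langle q^s_d,x_d\rangle-\frac{\lambda_d^2e^{\lambda_0}v}{2n}\right].$$
The preceding two inequalities and successive conditioning show that $\mathbb E[e^{U_s}\mid\mathcal F_{s-1}]\le1$.

The product of the $Z_d$ telescopes, so
$$\sum_d\ln Z_d\ge-L-\sum_d\lambda_dy_{s+d,j^\circ}.$$
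With $U'_s=\sum_d\lambda_d(y_{s+d,j^\circ}-r_{s+d,j^\circ})$, this yields
$$(1-2\lambda_0)\sum_d\kappa_d\langle q_d^s,x_d\rangle\le\frac{L+U_s+U'_s}\eta+\sum_d\kappa_dx_{d,j^\circ}+\frac{e^{\lambda_0}\eta v}{2n}\sum_d\kappa_d^2 .$$
By (4), $x_{d,j^\circ}\le\mu_s-c+\nu d+3WV$. Moreover $\mu_s-c=O(\Gamma)$ and $WV=o(\Gamma)$. Using (5), we conclude that
$$(1-2\lambda_0)\Big(\sum_d\kappa_d\langle q^s_d,r_{s+d}\rangle-\mu_s\Big)\le(1+o(1))\Gamma+\frac{U_s+U_s'}\eta. \tag{6}$$

**Choosing the pools in hindsight.** Put $z=L^{-1/2}$, which is eventually at most $1/2$. The Cauchy–Schwarz and Jensen inequalities, with Hoeffding's lemma, give
$$\mathbb E\big[e^{z(U_s+U'_s)}\mid\mathcal F_{s-1}\big]\le\exp\Big(\frac{z^2}{4n}\sum_d\lambda_d^2\Big)=e^{O(1)},$$
because $\sum_d\lambda_d^2=O(L)$. Trials whose start times agree modulo $\tau$ occupy disjoint periods, so these bounds multiply within a residue class. The expected maximum over $a$ of the sum over one class is therefore at most $z^{-1}(\ln M+O(T/\tau))$. Adding the $\tau$ classes gives
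$$\frac1\eta\,\mathbb E\max_a\sum_{s=1}^T(U_s+U_s')=O(T\sqrt L/\eta)=o(T\Gamma). \tag{7}$$

Let $(j_s)$ be the best sequence in $\mathcal M_T$, and take $a(s)=\lfloor j_s/H\rfloor$. Then $\mu_s\le r_{s,j_s}$ for every $s$. The corresponding strategy satisfies
$$\sum_{t=1}^T\langle\theta_t,r_t\rangle\le\tau+\sum_{s=1}^T\sum_d\kappa_d\langle q_d^s,r_{s+d}\rangle,$$
where $\tau$ accounts for trials with $s\le0$. Since $\nu T\to\infty$, we have $\tau=o(T\Gamma)$. Summing (6), and applying (7) and Lemma 2, finishes the proof. ∎

## E Proofs of the lower bounds

In each case we bound the regret averaged over the prior of Lemma 3. The supremum over deterministic sequences $(P_t)$ is at least this average. The loss is affine, so $R_t=\langle\theta_t,r_t\rangle$.

### E.1 Proof of Lemma 3

Draw all risk paths independently, those in row $j$ from
$$\tilde\pi_j(e)\propto\pi_j(e)\prod_{s=1}^{j-1}(1-e(s))^{-n}.$$
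Each feature in the row independently has the same positive probability of making no error before time $j$. The developer's choice therefore exists almost surely.

The pairs consisting of a feature's path and its error record are independent across features and independent of the outcomes. Given the data, the posterior of each path is thus proportional to $\tilde\pi_j$ times the likelihood of its own record. The index of $G_j$ is a function of the data, and its record before time $j$ has likelihood $\prod_{s<j}(1-e(s))^n$. This factor cancels the tilt, which proves (ii).

Taking $t=j$ shows that the path of $G_j$ has law $\pi_j$. Different modifications use different rows, so their paths are independent. Finally, the choice of $G_j$ uses only batches before $j$, which gives the rest of (i). ∎

### E.2 Two testing bounds

Fix $j\le t$ and two paths $e,e'$ in the support of $\pi_j$. Let $\Lambda_j$ be the log likelihood ratio of $e$ to $e'$ for the errors of $G_j$ in batches $j,\dots,t-1$. On the event $\Lambda_j\le\chi$, Lemma 3 bounds the posterior probability of $e$ by $\exp(\chi)\pi_j(e)/\pi_j(e')$. Every pACP therefore satisfies
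$$\mathbb E\big[\theta_{t,j}\mathbf 1\{G_j\text{ has path }e\}\big]\le\pi_j(e)\Pr\nolimits_e(\Lambda_j>\chi)+\frac{\pi_j(e)}{\pi_j(e')}\exp(\chi)\,\mathbb E\theta_{t,j}. \tag{8}$$

**Lemma 4.** *Fix $c_1\in(0,1)$, $C_1>0$ and a compact interval $I\subset(0,1)$. There is $h_0>0$ with the following property. Suppose that $x\in I$, that $a_k,b_k\in[x-h_0,x+h_0]$, and that*
$$\sum_k\frac{(a_k-b_k)^2}{x(1-x)}\le c_1z^2,\qquad0<w\le C_1z .$$
*Let $\Lambda$ be the log likelihood ratio of independent Bernoulli$(a_k)$ variables to independent Bernoulli$(b_k)$ variables. Under the former law,*
$$\Pr(\Lambda>z^2/2+zw)\le e^{-w^2/2}.$$

*Proof.* Let $h_0\to0$. By Taylor expansion, the $k$th summand of $\Lambda$ has variance $(1+o(1))(a_k-b_k)^2/(x(1-x))$ and mean $(1/2+o(1))(a_k-b_k)^2/(x(1-x))$. It differs from its mean by $O(h_0)$. All three estimates are uniform. For small $h_0$ we thus have $\mathbb E\Lambda\le z^2/2$ and $\operatorname{Var}\Lambda\le(1+c_1)z^2/2$. Bernstein's inequality bounds the probability by
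$$\exp\left(-\frac{z^2w^2}{(1+c_1)z^2+O(h_0)zw}\right)\le e^{-w^2/2}.\qquad∎$$

### E.3 Proof of Theorem 1(b)

Let $\Gamma$ and $A$ be as in Appendix C. Define a decreasing sequence from $\phi_0=\delta$ to $\phi_T=0$ by
$$\int_0^{\phi_t}x(1-x)\,dx=A(1-t/T).$$
Fix $c\in(0,1)$ and $\alpha\in(0,1/2)$. Since $m^{-3/2}\sum_{k=1}^m\sqrt k\to2/3$, we can fix $m$ so large that
$$c\Big(m^{-3/2}\sum_{k=1}^m\sqrt k\Big)^2\le\frac49. \tag{9}$$
Put $g=c\Gamma$, $h=g/m$ and $Q=\ln T$.

**The prior.** Modification $j$ has a grade $i\in\{0,\dots,m\}$ and constant risk $\phi_j+ih$, which is below $1$ for large $T$. For $i<m$ define
$$z_i^2=\frac{3c^2(m-i)\ln T}{m^3},\qquad w_0=\sqrt{2m\ln Q},\qquad w_{i+1}=w_i+z_i .$$
For $0\le i\le m$ put
$$\bar p_i=T^{-2/3}Q^i\exp\big((w_i^2-w_0^2)/2\big).$$
By (9), $w_m^2/2\le(2c/3+o(1))\ln T$, so $\sum_i\bar p_i\to0$. Give grade $i<m$ probability $p_i=\bar p_i$, and give grade $m$ the remaining probability $p_m\ge\bar p_m$. For $i<m$ we then have
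$$\frac{p_i}{p_{i+1}}\exp\Big(\frac{z_i^2}2+z_iw_i\Big)\le\frac1Q,\qquad p_ie^{-w_i^2/2}\le\frac{T^{-2/3}}Q. \tag{10}$$
All paths are constant, so the populations in Lemma 3 are stationary.

Fix $t\in[\alpha T,(1-\alpha)T]$. The estimates below are uniform over this range, in which $\phi_t$ is bounded away from $0$ and $\delta$.

**The benchmark.** Let $d$ be the age of the latest modification of grade $0$, with $d=t$ if there is none. Then $r_t^*\le\phi_{t-d}$ and $\mathbb Ed\le1/p_0=T^{2/3}$. Up to time $(1-\alpha)T$, the increments of $\phi$ are $O(1/T)$. Therefore
$$\mathbb Er_t^*\le\phi_t+O(T^{-1/3})=\phi_t+o(\Gamma). \tag{11}$$

**The policy.** Every available option has risk at least $\phi_t$. For large $T$, an option has risk below $\phi_t+g$ only if it is a modification of some grade $i<m$ whose index lies in
$$\mathcal J_i=\{1\le j\le t:\phi_j-\phi_t<(m-i)h\}.$$
For $j\in\mathcal J_i$, the definition of $\phi$ gives
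$$A(t-j)/T\le(1+o(1))\,\phi_t(1-\phi_t)(m-i)h .$$
It follows that $|\mathcal J_i|=O(T^{2/3}Q^{1/3})$ and
$$\frac{n(t-j)h^2}{\phi_t(1-\phi_t)}\le(1+o(1))\frac{nT(m-i)h^3}{A}=(c+o(1))z_i^2 .$$
The risks of grades $i$ and $i+1$ lie within $2g$ of $\phi_t$, and $w_i=O(z_i)$. Lemma 4 therefore applies to these two grades, with $c_1=\sqrt c$.

Use (8) with $\chi=z_i^2/2+z_iw_i$ and sum over $j\in\mathcal J_i$. By (10) and $\sum_j\theta_{t,j}=1$,
$$\mathbb E\sum_{j\in\mathcal J_i}\theta_{t,j}\mathbf 1\{G_j\text{ has grade }i\}\le\frac{|\mathcal J_i|\,T^{-2/3}}Q+\frac1Q=o(1).$$
Summing over the $m$ grades $i<m$ gives $\mathbb ER_t\ge\phi_t+(1-o(1))g$.

Combine this with (11). At all other times $R_t\ge r_t^*$, so
$$\mathrm{Reg}\ge(1-2\alpha)(c-o(1))\Gamma .$$
Letting $\alpha\downarrow0$ and $c\uparrow1$ proves the claim. ∎

### E.4 Proof of Theorem 2(b)

Let $b=\min(\delta,1/2)$, so that $v=b(1-b)$. Fix $c\in(0,1)$ and put $g=c\Gamma_{\rm shift}$, $p=\nu^{2/3}$ and $Q=\ln(1/\nu)$. Under $\pi_j$, the path equals $b$ at all times with probability $1-p$. With probability $p$ it is the *fading* path
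$$e(t)=b-(g-\nu|t-j|)_+ .$$
Every path moves by at most $\nu$ per step. It therefore differs from the average of its last $w\le W$ values by at most $\nu(w+1)/2\le V$, and Assumption 1 holds.

**The benchmark.** Deploy the latest fading modification, or $G_1$ if there is none. This sequence is monotone, and its expected risk at time $t$ is at most
$$b-g+\nu/p+g(1-p)^t.$$
Since $\nu/p=o(g)$ and $pT\to\infty$, its expected average risk is at most $b-(1-o(1))g$.

**The policy.** Every option has risk at least $b-g$. It has risk below $b$ only if it is a fading modification of age less than $g/\nu$. Put $z^2=\frac43c^2Q$ and $w=\sqrt{2\ln Q}$. At every age, the sum in Lemma 4 for the fading path against the constant path is at most
$$\frac nv\sum_{d\ge0}(g-\nu d)_+^2=(1+o(1))\frac{ng^3}{3v\nu}=(c+o(1))z^2 .$$
By (8) and Lemma 4, the expected weight on options with risk below $b$ is at most
$$\Big(\frac g\nu+1\Big)\frac pQ+\frac p{1-p}\,e^{z^2/2+zw}=O(Q^{-2/3})+\nu^{\frac23(1-c^2)-o(1)}=o(1).$$
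Thus $\mathbb ER_t\ge b-o(g)$ uniformly in $t$, and $\mathrm{Reg}\ge(c-o(1))\Gamma_{\rm shift}$. Let $c\uparrow1$. ∎

### E.5 Proof of Proposition 1

Let $E_0=\lceil(2n\delta T)^{1/3}\rceil$. If $E_0\le T/2$, put $E=E_0$ and $D=\lfloor T/E\rfloor-1$. Otherwise put $E=\lfloor T/2\rfloor$ and $D=1$. In both cases,
$$E\le E_0,\qquad E(D+1)\le T,\qquad ED\ge T/3,\qquad n(D-1)\delta/E^2\le1/2 .$$

Set $h=\delta/(4E)$ and use $E$ consecutive epochs of length $D+1$. In epoch $k$, the first modification has risk $\phi_k=\delta-(2k-1)h$. The second has risk $\phi_k+h$ or $\phi_k-h$ with equal probability. All remaining modifications have risk $\delta$. These risks all lie in $[\delta/2,\delta]$.

Consider one of the last $D$ time points of an epoch, and let $\vartheta$ be the weight on its second modification. The excess risk is at least $h\vartheta$ under the plus sign and at least $h(1-\vartheta)$ under the minus sign. By Lemma 3, the posterior of the sign depends on at most $n(D-1)$ Bernoulli observations. The Kullback–Leibler divergence between their two laws is at most
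$$n(D-1)\frac{(2h)^2}{\delta/4}=\frac{n(D-1)\delta}{E^2}\le\frac12 .$$
Pinsker's inequality bounds their total variation distance by $1/2$, so the expected excess risk is at least $h/4$. The excess risk is nonnegative at all other times. Hence
$$\mathrm{Reg}\ge\frac{EDh}{4T}\ge\frac{\delta}{48E_0}.\qquad∎$$
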